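# Polynomial-Time List Reconstruction of All k-Sparse Signals from k + k^ε + O(log n) Exact Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unique reconstruction of all k-sparse real vectors of length n ≥ 2k requires 2k linear measurements. A short list of candidates is already determined by k+1 generic measurements, but it is not clear how to compute it. We show that, for every fixed ε > 0, the list can be computed in polynomial time from k + k^ε + O(log n) noiseless measurements, with one matrix serving all signals. Equivalently, there are maximum distance separable codes of every rate, linear over the real numbers, that can be list decoded in polynomial time to within O(n^ε) errors of their minimum distance. The same holds over prime fields of sufficiently large polynomial bit length. The construction and the decoder are randomized, the matrix entries have polynomially many bits, and the exponents depend on ε.**

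## I. Introduction

Zhang and Pfister [22] describe compressed sensing (CS) as syndrome decoding of a linear code over the real numbers. They judge a system by its oversampling ratio m/k, where m is the number of measurements and k is the sparsity, and by the cost of reconstruction. Their verification decoders run in linear time. They achieve a constant ratio for typical signals, and a ratio of order log(n/k) is conjectured there for all signals.

This paper asks how small m can be if reconstruction must take polynomial time and handle every signal. Below m = 2k the answer need not be unique, so the decoder must return a list. For a generic matrix the list is short as soon as m > k [3]. The natural measure of a decoder is therefore the *gap* m − k that it needs.

We show that a gap of k^ε + O(log n) suffices for every fixed ε > 0. When k is at least a fixed positive power of n, the oversampling ratio is 1 + O(k^{ε−1}). We know of no earlier polynomial-time decoder, for codes that are linear over their alphabet, whose gap is an arbitrarily small power of the number of errors. The result concerns strictly sparse signals and exact measurements by a randomly generated matrix with long integer entries.

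The matrix is one member of a family indexed by $\mathbb Z^c$, in which neighboring row spaces differ in only one dimension. From the single observed syndrome, the decoder constructs syndromes for the whole family that preserve the unknown support. With about $ck^{1/c}$ spare rows, it then finds a linear recurrence among the unknown signals.

The solutions of this recurrence may form a space much too large for a union bound. Their supports, however, are stopping sets, and we use this to peel the space into small pieces. A second argument controls the pieces, losing only the logarithm of their dimension. Together these facts allow a random search to isolate each sparse solution.

## II. Background

### A. Problem Statement

Let $\Phi\in\mathbb F^{m\times n}$, and let $\|x\|_H$ denote Hamming weight. Given $s\in\mathbb F^m$, *list reconstruction* asks for
$$\mathcal L_k(s)=\{x\in\mathbb F^n : \Phi x=s,\ \|x\|_H\le k\}.$$

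For $\mathbb F=\mathbb R$, the decoder is a Turing machine that may ask for the sign of an integer linear form in s. It outputs each solution as a support together with a rational matrix that maps s to the solution. It needs no real multiplication or floor function. If s is rational, or $\mathbb F=\mathbb F_p$, running times are ordinary bit complexities and are polynomial in the length of the input.

### B. Connections with Coding Theory

List reconstruction is list decoding of the code ker Φ from k errors. This code is maximum distance separable (MDS) if any m columns of Φ are independent.

Real Reed–Solomon codes give unique reconstruction at m = 2k [21], and Parvaresh and Hassibi [19] brought algebraic decoding beyond this radius to CS. The Guruswami–Sudan radius [8] still requires m = (2 − o(1))k when k = o(n). Recent algorithms decode Reed–Solomon codes over prime fields with gap δn, in polynomial time for each fixed δ > 0 [2], [14]. At gap one, decoding Reed–Solomon codes with arbitrary evaluation sets is NP-hard [9].

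Our decoder follows the two-step plan used for folded Reed–Solomon codes. One first finds an affine space containing the list [10], and then prunes it by guessing error-free positions [15]. Ashvinkumar, Habib and Srivastava [1] made the pruning polynomial in the inverse relative gap, and we adapt their procedure. The symbols of a folded code are vectors, so in CS such codes address block sparsity. We need scalar symbols, which changes both the affine space and its analysis.

### C. Subspace Designs and Stopping Sets

Let U be a rational vector space of functions $w:R\to\mathbb Q^n$ on a finite set R. Let $U_j$ consist of the functions in U whose jth coordinate is identically zero. Define
$$\kappa(U)=\sum_{j=1}^n\frac{(\dim U_j)^4}{(\dim U)^3},\qquad \kappa(0)=0 .$$
An upper bound on κ(U)/dim U is a fourth-power variant of the subspace design property [7], [11]. Trivially κ(U) ≤ n dim U.

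Suppose R is partitioned into $R_0,R_1,\dots$. Let $U^{(i)}$ consist of the restrictions to $R_i$ of those functions in U that vanish on all earlier parts. Then $\dim U=\sum_i\dim U^{(i)}$ and $\dim U_j\le\sum_i\dim U^{(i)}_j$. Since $x^4/y^3$ is convex and homogeneous of degree one,
$$\kappa(U)\le\sum_i\kappa(U^{(i)}).\tag{1}$$

For finite sets $\Sigma,R\subset\mathbb Z^c$, call a function on R *Σ-stopping* if no translate $t+\Sigma\subseteq R$ meets its support in exactly one point. Its support is then a stopping set [5] for the checks t + Σ, the kind of set on which a peeling decoder stalls.

### D. Results Used

**Lattices [16].** Given a rank-ω integer lattice and a bound B, LLL reduction finds in polynomial time lattice vectors of norm at most $2^\omega B$ whose span contains all lattice vectors of norm at most B. (Keep the reduced basis up to its last Gram–Schmidt vector of norm at most B.) Given $v\in\mathbb Q^m$ and 0 < δ < 1, it also finds an integer $1\le q\le2^{m^2}\delta^{-m}$ and $u\in\mathbb Z^m$ with $\|qv-u\|_\infty\le\delta$.

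**Random evaluation [20].** A non-zero polynomial of degree D vanishes at a uniform point of $\{1,\dots,\Omega\}^r$ with probability at most D/Ω.

**Degrees [12].** The irreducible components of a complex variety defined by h equations of degree at most D have degrees summing to at most $D^h$. If a linear image of an irreducible variety is not dense, then it lies in a hypersurface of no larger degree.

**List size [3, Theorems 1.12 and 1.15].** Suppose every intersection of column spans of Φ has the same dimension as for a generic matrix. This dimension does not depend on the characteristic. Then any ℓ + 1 ≥ 2 distinct vectors with a common syndrome have total weight greater than ℓm.

## III. Main Results

### A. List Reconstruction with a Small Gap

**Theorem 1:** For each integer c ≥ 2 there is a constant C with the following property. Let 1 ≤ k < m < n and
$$m-k\ \ge\ \max\{ck^{1/c},\ C\log n\}.$$
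A randomized polynomial-time procedure produces $\Phi\in\mathbb Z^{m\times n}$, with entries of at most $n^C$ bits, together with a randomized polynomial-time decoder. With probability at least $1-2^{-n}$, the following statements hold over $\mathbb R$ and over every prime field with $p\ge2^{n^C}$.

1. The code ker Φ is MDS, and $|\mathcal L_k(s)|<m/(m-k)$ for every s.
2. For every s, the decoder outputs a subset of $\mathcal L_k(s)$. It outputs all of $\mathcal L_k(s)$ with probability at least $1-2^{-n}$ over its own random choices.

**Corollary 1:** For each fixed 0 < ε ≤ 1, the conclusions hold whenever $k+k^\varepsilon+C_\varepsilon\log n\le m<n$. Thus, over the fields above, there are MDS codes of every fixed rate that are list decodable in randomized polynomial time at relative gap $O(n^{\varepsilon-1})$ from capacity.

*Proof:* Take c = ⌈2/ε⌉ and use $ck^{\varepsilon/2}\le k^\varepsilon+c^2$. ■

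For the rest of this section c is fixed, and "polynomial" allows exponents that depend on c.

### B. Codes That Avoid a Given Pattern

Let V be a rational vector space of dimension d, where $1\le d<2^L$ for an integer L. A *system* has finitely many variables and checks. Each variable ranges over a subspace X ⊆ V. Each check requires a rational linear combination of the variables to lie in a subspace Y ⊆ V. A variable is *free* if X = V, and a check is *exact* if Y = 0.

Let ν be the least dimension of the solution space over all choices of coefficients. This minimum is attained on a non-empty Zariski-open set, so it can be attained for finitely many systems simultaneously.

The next proof uses a random number of auxiliary variables, in the spirit of the pinning arguments for ranks of random matrices [4].

**Lemma 1:** Suppose a system with variables $X_j$ and checks $Y_i$ satisfies
$$\sum_i\dim\big(Z/(Z\cap Y_i)\big)\ \ge\ 2\sum_j\dim(Z\cap X_j)\tag{2}$$
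for every subspace Z ⊆ V. After L exact checks are added, ν = 0.

*Proof:* For an arbitrary system $\mathcal S$, let $\mathcal S^+$ be $\mathcal S$ with one more free variable. Put
$$I(\mathcal S)=\sum_j[\nu(\mathcal S+X_j)-\nu(\mathcal S)],\qquad J(\mathcal S)=\sum_i[\nu(\mathcal S)-\nu(\mathcal S+Y_i)]\ge0 .$$
Choose coefficients for $\mathcal S^+$ that attain the minimum for $\mathcal S$, for $\mathcal S^+$ and for every $\mathcal S+X_j$. Let Z be the projection of the solution space of $\mathcal S^+$ onto the new variable. Then $I(\mathcal S)=\sum_j\dim(Z\cap X_j)$.

One permitted check of type $Y_i$ simply requires the new variable to lie in $Y_i$. It lowers the dimension by $\dim(Z/(Z\cap Y_i))$. Hence (2) gives
$$2I(\mathcal S)\le J(\mathcal S^+).\tag{3}$$

Now let $\mathcal S_u$ have L exact checks, a Poisson(u) number of copies of each $X_j$ and each $Y_i$, and r further free variables. All these numbers are independent, and $\Pr(r=i)=2^{-i-1}$ for i ≥ 0. The law of r + 1 is at most twice the law of r, so $\mathbb E J(\mathcal S_u^+)\le2\,\mathbb EJ(\mathcal S_u)$.

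Since ν is at most d times the number of variables, we may differentiate term by term. By (3),
$$\frac{d}{du}\mathbb E\nu(\mathcal S_u)=\mathbb EI(\mathcal S_u)-\mathbb EJ(\mathcal S_u)\le0 .$$
Therefore $\mathbb E\nu(\mathcal S_1)\le\mathbb E\nu(\mathcal S_0)=d\,\mathbb E(r-L)^+=d2^{-L}<1$.

Rank is submodular in blocks of rows and in blocks of columns, and copies with generic coefficients are interchangeable. Thus ν is convex in each multiplicity separately. Removing the r auxiliary variables cannot increase ν. Jensen's inequality, applied to one multiplicity at a time, shows that the system with one copy of each variable and check, and L extra exact checks, has ν < 1. ■

**Lemma 2:** Let $R_1,\dots,R_n\subseteq V$ be subspaces and put $p_j=\dim R_j/d$. Suppose
$$\sum_j(1-p_j)^4\ge n-m+2L .$$
Then there are a proper subspace $V_0\subset V$ and a matrix $G\in\mathbb Q^{m\times n}$ with the following property. If $x\in(V/V_0)^n$, each $x_j$ lies in the image of $R_j$, and Gx = 0, then x = 0.

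*Proof:* Let $T=\{j:p_j\ge1/4\}$, $s_0=\sum_{j\notin T}p_j$ and $s_1=\sum_{j\in T}(1-p_j)$. We have $(1-p_j)^4\le(1-p_j)/2$ on T, and $(1-p_j)^4\le1-2p_j$ off T. The hypothesis gives
$$s_1/2\ \ge\ 2s_0+|T|-m+2L .$$
Put $b_0=(|T|-m)^++L$ and $b_1=(m-|T|)^+$. For either sign of |T| − m, it follows that $s_1+b_1\ge2(s_0+b_0)$.

Form a system with variables $R_j$ for j ∉ T, $b_0$ free variables, checks $R_j$ for j ∈ T, and $b_1$ exact checks. Let η(Z) be the left side of (2) minus the right side. We have shown that η(V) ≥ 0 = η(0), so η has a minimizer $V_0\ne V$. For $Z\supseteq V_0$, the modular law shows that the corresponding function for the image system in $V/V_0$ equals $\eta(Z)-\eta(V_0)\ge0$. By Lemma 1, after adding L exact checks we can fix coefficients for which the image system has only the zero solution.

Apply the same coefficients to scalar variables. The solutions of the exact checks form a space of dimension at least $n-|T|+b_0-b_1-L=n-m$. Map this space to $\mathbb Q^n$ by recording variable j when j ∉ T, and the value of check j when j ∈ T. The map is injective, because a kernel element multiplied by a non-zero vector of $V/V_0$ would solve the image system.

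Let G be a parity-check matrix of an (n − m)-dimensional subspace of the range. Any x as in the statement lifts to a solution of the image system, and is therefore zero. ■

We next show that polynomially many matrices suffice to test all patterns. The argument is that of Heintz and Schnorr [13].

For $\pi=(\pi_1,\dots,\pi_n)$ with $\pi_j\in\mathbb Q^{d\times d}$, let E be the matrix of the linear map
$$x\mapsto(Gx,\ x_1\pi_1,\dots,x_n\pi_n),\qquad x\in\mathbb Q^{n\times d},$$
where $x_j$ is row j of x. Put $f_d(\pi,G)=\det(E^{\mathsf T}E)$. This polynomial has degree at most 2nd. At rational points it is non-zero exactly when the map is injective.

**Lemma 3:** Let $h=nd^2+1$. There is a non-zero polynomial $\Gamma_d(G_1,\dots,G_h)$ of degree at most $(2nd)^h$ that vanishes whenever some π satisfies $f_d(\pi,\cdot)\not\equiv0$ and $f_d(\pi,G_i)=0$ for all i.

*Proof:* Consider the variety defined by these h equations in $(\pi,G_1,\dots,G_h)$. Take a component containing a point with $f_d(\pi,\cdot)\not\equiv0$. On a dense open subset of this component, the fibers over π have dimension at most h(mn − 1). The component thus has dimension at most $nd^2+h(mn-1)<hmn$, and its projection to $(G_1,\dots,G_h)$ lies in a hypersurface. Multiply the equations of these hypersurfaces and apply the degree bounds. ■

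### C. The Measurement Matrix

Put $a=\lfloor k^{1/c}\rfloor$ and $\sigma=(a+1)^c>k$. Starting from $\rho_0=1$, define for e = 1, …, c
$$D_e=n^2(a\rho_{e-1}+1)^c,\qquad W_e=2\sigma\,[m(nD_e^2+1)]^c,\qquad \rho_e=\rho_{e-1}+D_eW_e+1 .$$
Also put
$$N=m+ca\rho_c,\qquad M=2m^3N(\sigma+m+1)(a\rho_c+a+1)^c,\qquad \mathcal B=\{0,\dots,a\rho_c\}^c .$$
These numbers are polynomial in n. Let $L=\lfloor\log_2D_c\rfloor+1$. For large enough C, the hypothesis of Theorem 1 implies
$$m-k\ge ca\qquad\text{and}\qquad m-k\ge2L+c+1.\tag{4}$$

For $t=(t_1,\dots,t_c)$, let
$$\tau_t(z)=\prod_{r=1}^c(1-rz)^{t_r}\in\mathbb Q[t][[z]].$$
Products of this form also describe the discrete time shifts of Miwa [18]. Choose linear functionals $\gamma_1,\dots,\gamma_n$ on $\mathbb Q[z]/(z^N)$ whose values on the monomials are independent and uniform in {1, …, Ω}. Define
$$A(t)_{ij}=N!\,\gamma_j\big(z^{i-1}\tau_t(z)\big),\qquad 1\le i\le m .$$
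The entries are integer polynomials in t of degree less than N.

For any m × n matrix G, a set S of fewer than m columns, and |S| < i ≤ m, define the *normal* $h_{S,i}$ as follows. It is the row vector for which $h_{S,i}v$ is the determinant of $[G_S\mid v]$ on rows 1, …, |S|, i. If the top square minor of $G_S$ is non-zero, these normals cut out the column span of $G_S$.

Let $\mathcal G$ consist of the non-zero polynomials in the entries of G that are minors of G, or minors of a matrix whose rows are normals. Call points of $\mathcal B$ *separated* if, in some one coordinate, they differ pairwise by at least m. We require two properties.

- **(G1)** No member of $\mathcal G$ vanishes at A(0).
- **(G2)** For all $d\le D_c$, all $\theta\in\{1,\dots,M\}^c$, and all separated $t^{(1)},\dots,t^{(h)}\in\mathcal B$ with $h=nd^2+1$, we have $\Gamma_d(A(\theta+t^{(1)}),\dots,A(\theta+t^{(h)}))\ne0$.

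**Lemma 4:** For a suitable Ω of polynomial bit length, (G1) and (G2) hold with probability at least $1-2^{-n}$.

*Proof:* For $t\in\mathcal B$, the space $\tau_t\mathbb Q[z]_{<m}$ consists of polynomials of degree less than N. It has a basis with vanishing orders $t_r,\dots,t_r+m-1$ at z = 1/r. For separated points these spaces therefore form a direct sum. This remains true after multiplication by the unit $\tau_\theta$ of $\mathbb Q[z]/(z^N)$.

Hence the linear map from γ to the h matrices in (G2) is onto. So is the map from γ to A(0). Each condition thus says that a non-zero polynomial in γ does not vanish. The number of conditions and their degrees are at most $2^{\mathrm{poly}(n)}$, and a union bound finishes the proof. ■

Assume (G1) and (G2) from now on. Let $\mathcal P\cong\mathbb Z^\omega$ be the lattice of row vectors in $\mathbb Z[t]^m$ of degree at most mN, with the Euclidean norm on coefficients. Its rank ω is polynomial. Expanding determinants gives a bound B, of polynomial bit length, on the norms of all normals of A(t).

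Call a polynomial *small* if it is a minor of A(t), or of a matrix whose rows lie in $\mathcal P$ and have norm at most $2^\omega B$. Small polynomials have degree less than $\Delta=m^2N+1$. Choose an integer Q of polynomial bit length that exceeds twice the magnitude of all their coefficients. The measurement matrix is
$$\Phi=A(t^*),\qquad t^*=(Q,Q^{\Delta},\dots,Q^{\Delta^{c-1}}).$$
Distinct monomials of degree less than Δ become distinct powers of Q, so no non-zero small polynomial vanishes at $t^*$. For large C, these values are also non-zero modulo every prime $p\ge2^{n^C}$.

By (G1), no member of $\mathcal G$ vanishes at Φ over any of the fields in Theorem 1. So ker Φ is MDS, and all intersections of column spans have their generic dimensions. If the list has ℓ + 1 ≥ 2 elements, then (ℓ + 1)k > ℓm, which gives ℓ + 1 < m/(m − k). This proves part 1 of the theorem.

### D. From One Syndrome to a Recurrence

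Since $\mathcal L_k(0)=\{0\}$, assume s ≠ 0. We first replace s by an integer vector, using the method of Frank and Tardos [6].

**Lemma 5:** One can compute in polynomial time $s'\in\mathbb Z^m$ such that the vectors of $\mathcal L_k(s')$ over $\mathbb Q$ have the same supports as those of $\mathcal L_k(s)$.

*Proof:* The supports are the minimal sets of at most k columns whose span contains the syndrome. Let the integer H, of polynomial bit length, bound the $\ell_1$ norms of the normals of Φ. It suffices to arrange that hs = 0 exactly when hs′ = 0, for all integer rows h with $\|h\|_1\le H$. Put δ = 1/(4H).

Over $\mathbb F_p$, lift s to integers, approximate s/p, and put s′ = qs − pu. For large C we have 0 < q < p. Also $|hs'|\le p/4$, and the claim follows.

Over $\mathbb R$, approximate $v=s/\|s\|_\infty$ to polynomially many bits by bisection. Lattice reduction then gives q and u with $\|qv-u\|_\infty\le2\delta$. Since hu is an integer and $|h(qv-u)|\le1/2$, we have hv = 0 exactly when hu = 0 and h(qv − u) = 0. The residual $qs-\|s\|_\infty u$ has smaller support than s, and its entries are integer linear forms in s. Repeating on the residual at most m times gives integer vectors $u_i$ such that hs = 0 exactly when all $hu_i=0$. Take $s'=\sum_i\xi^iu_i$ with an integer $\xi>2H\max_i\|u_i\|_\infty$. ■

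**Lemma 6:** One can compute in polynomial time $y(t)\in\mathbb Z[t]^m$, of degree at most $m^2N$, with the following property. For each $x'\in\mathcal L_k(s')$ there is $x(t)\in\mathbb Q(t)^n$ with the same support and A(t)x(t) = y(t).

*Proof:* Apply lattice reduction with bound B to $\{h\in\mathcal P:h(t^*)s'=0\}$. Let the resulting vectors be the rows of $\mathbf H(t)$. Its minors are small, so $\mathbf H(t)$ and $\mathbf H(t^*)$ have the same rank. This rank is less than m because s′ ≠ 0.

Let μ(t) be a non-zero minor of maximal size, with μ = 1 if the rank is zero. Let y(t) be the kernel vector of $\mathbf H(t)$ that agrees with μ(t)s′ outside the columns of this minor. Cramer's rule gives integrality and the degree bound. It also gives $y(t^*)=\mu(t^*)s'$.

Let S be the support of x′. The normals of $A(t)_S$ belong to the lattice and have norm at most B, so they annihilate y(t). Thus y = Ax with x supported in S and with the top minor of $A(t)_S$ as common denominator. Finally $x(t^*)=\mu(t^*)x'$, so the support is all of S. ■

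The next step uses the spare rows. As in the decoding of Gabidulin codes [17], shifts of a syndrome reveal shorter syndromes of the shifted error.

**Lemma 7:** One can compute in polynomial time a non-empty set $\Sigma\subseteq\{0,\dots,a\}^c$ and non-zero polynomials $\lambda_\alpha$, α ∈ Σ, of degree at most $m^3N$, such that every x(t) in Lemma 6 satisfies
$$\sum_{\alpha\in\Sigma}\lambda_\alpha(t)\,x(t+\alpha)=0.\tag{5}$$

*Proof:* Let $\mathbf a=(a,\dots,a)$, and let A′(t) consist of the first k rows of $A(t+\mathbf a)$. For $\alpha\in\{0,\dots,a\}^c$ and i ≤ k,
$$z^{i-1}\tau_{t+\mathbf a}=(z^{i-1}\tau_{\mathbf a-\alpha})\,\tau_{t+\alpha}.$$
The first factor on the right is a polynomial of degree less than k + ca ≤ m. Hence $A'(t)=E_\alpha A(t+\alpha)$ for a known constant matrix $E_\alpha$, and
$$A'(t)\,x(t+\alpha)=E_\alpha\, y(t+\alpha).$$
The right sides are σ > k known vectors in $\mathbb Q(t)^k$. Compute a dependence among them by Cramer's rule, and let Σ be its support. The left side of (5) is then annihilated by A′(t) and has at most k non-zero entries. By (G1), any k columns of A′(t) are independent, so (5) holds. ■

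### E. Peeling the Solution Space

Fix $\theta\in\{1,\dots,M\}^c$. Call a function w on a subset of $\mathcal B$ *admissible* if A(θ + t)w(t) = 0 at every point of its domain.

**Lemma 8:** Let U be a space of admissible functions with $\dim U=d\le D_c$. Suppose each non-zero member of U is non-zero at $[m(nd^2+1)]^c$ or more points. Then κ(U) ≤ (n − m + 2L)d.

*Proof:* Suppose not. Apply Lemma 2 to $V=U^*$, with $R_j$ the annihilator of $U_j$. Let $d'=\dim(V/V_0)\ge1$, and choose matrices $\pi_j$ whose left kernels are the images of the $R_j$. Then $f_{d'}(\pi,\cdot)\not\equiv0$.

For each point t, let $x^t_j\in R_j$ be the functional $w\mapsto w(t)_j$. Admissibility gives $A(\theta+t)x^t=0$. Choose a non-zero w ∈ U that is annihilated by $V_0$. Wherever w(t) ≠ 0, the vector $x^t$ is non-zero modulo $V_0$, and so $f_{d'}(\pi,A(\theta+t))=0$.

Some coordinate takes at least $m(nd^2+1)$ values on the support of w. The support therefore contains $nd'^2+1$ separated points. This contradicts Lemma 3 and (G2). ■

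The next lemma removes the restriction on dimension. Let P be the convex hull of Σ. We count P among its own faces.

**Lemma 9:** Let F be an e-dimensional face of P. Let $K=v+\rho F\subseteq[0,a\rho_c]^c$, where $v\in\mathbb R^c$ and $\rho\ge\rho_e$. Let R be the set of lattice points in the relative interior of K. Every space U of admissible (Σ ∩ F)-stopping functions on R satisfies
$$\kappa(U)\le(n-m+2L+e)\dim U .$$

*Proof:* We use induction on e. If e = 0, then Σ ∩ F is a single point and U = 0.

Let e ≥ 1. Choose f ∈ F that is a convex combination of Σ ∩ F with all weights greater than 1/(2σ). For 0 < u < ρ, put
$$K(u)=v+(\rho-u)f+uF,\qquad R(u)=K(u)\cap\mathbb Z^c .$$
These polytopes increase and exhaust the relative interior of K.

We may choose f so that, for each u, at most one facet of K(u) contains lattice points. To see this, let $\delta_G\ge0$ be an affine function on F that defines the facet G. A point v + ρq of R can lie on the corresponding facet of K(u) only if $\rho\,\delta_G(q)=(\rho-u)\delta_G(f)$. A tie between different facets G and G′, at points q and q′, therefore forces
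$$\delta_G(q)\,\delta_{G'}(f)=\delta_{G'}(q')\,\delta_G(f).$$
This is a proper affine condition on f, since $\delta_G(q)$ and $\delta_{G'}(q')$ are positive and $\delta_G,\delta_{G'}$ are not proportional. The permitted points f form a non-empty relatively open set, so we can avoid all these finitely many conditions.

*The outer layers.* Fix $u_0$ with $\rho_{e-1}\le u_0<\rho$. Partition $R\setminus R(u_0)$ into layers according to the value of u at which a point enters K(u). Write K(u) = v′ + uF. By the choice of f, a layer is the set of lattice points in the relative interior of a single facet v′ + uG.

Suppose t + (Σ ∩ G) lies in this layer. Taking convex hulls gives t + G ⊆ v′ + (u − 1)G + G. Cancellation of compact convex sets gives t ∈ v′ + (u − 1)G, and hence t + F ⊆ K(u). The remaining points of t + (Σ ∩ F) are lattice points of K(u) off this facet. They therefore lie in its relative interior, and so in earlier parts.

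Consequently, a member of U that vanishes on the earlier parts is (Σ ∩ G)-stopping on the layer. Write U(u) for the restriction of U to R(u). By (1) and induction,
$$\kappa(U)\le\kappa(U(u_0))+(n-m+2L+e-1)\big(\dim U-\dim U(u_0)\big).\tag{6}$$

*The center, when $\dim U\ge D_e$.* Take $u_0=\rho_{e-1}$. Then $\dim U(u_0)\le n(a\rho_{e-1}+1)^c=D_e/n$. So $\kappa(U(u_0))\le\dim U$, and (6) gives the result.

*The center, when $\dim U<D_e$.* Consider the values $u=\rho_{e-1}+iW_e$ for $0\le i\le D_e$. At two consecutive values, say u and $u_0=u+W_e$, the restrictions have the same dimension. Every non-zero $w\in U(u_0)$ is then non-zero at some point p ∈ R(u).

Let $\alpha_0$ be the lexicographically first point of Σ ∩ F. The bound on the weights of f gives $i(F-\alpha_0)\subseteq W_e(F-f)$ for $0\le i\le W_e/(2\sigma)$. For these i,
$$p+i(F-\alpha_0)\subseteq K(u)+W_e(F-f)=K(u_0).$$
Start at p and repeatedly apply the stopping property to the translate of Σ ∩ F that places $\alpha_0$ at the current point. Each step finds a lexicographically later point of the support. The displayed inclusion allows $W_e/(2\sigma)=[m(nD_e^2+1)]^c$ steps. Lemma 8 thus applies to $U(u_0)$, and (6) again gives the result. ■

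### F. The Decoder

*Proof of Theorem 1, part 2:* Compute s′, y, Σ and the $\lambda_\alpha$. Let R be the set of lattice points in the relative interior of $\rho_cP$. It is non-empty because $\rho_c$ is an integer and $\rho_c\ge|\Sigma|$. One *trial* consists of the following steps.

1. Choose θ uniformly from $\{1,\dots,M\}^c$. Let $\mathcal A$ be the affine space of functions $w:R\to\mathbb Q^n$ satisfying
$$A(\theta+t)w(t)=y(\theta+t)\quad(t\in R),\qquad \sum_{\alpha\in\Sigma}\lambda_\alpha(\theta+t)\,w(t+\alpha)=0\quad(t+\Sigma\subseteq R).$$
2. Let U be the direction space of $\mathcal A$, and put d = dim U and $d_j=\dim U_j$. Call j *active* if $d_j<d$. If d > 0, choose an active j with probability proportional to $\phi(d_j)$, where $\phi(d)=nd^4+1$. Require the jth coordinate of w to vanish identically, and repeat this step.
3. When $\mathcal A$ is a single function, let S be the set of its coordinates that are not identically zero. If |S| ≤ k and s lies in the span of $\Phi_S$, output the corresponding solution.

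The trial stops if $\mathcal A$ becomes empty. It takes polynomial time, and all its outputs belong to $\mathcal L_k(s)$.

Fix a solution with support S, and let x(t) be given by Lemmas 5 and 6. Consider the $\lambda_\alpha$, the top minor of $A(t)_S$, and the numerators of the $x_j(t)$ for j ∈ S. These are at most σ + m + 1 non-zero polynomials of degree at most $m^3N$. By the choice of M, with probability at least 1/2 none of them vanishes anywhere on $\theta+\{-a,\dots,a\rho_c\}^c$. Condition on this event.

The function $w^*(t)=x(\theta+t)$ then belongs to $\mathcal A$, and its non-zero coordinates are exactly those in S. Every direction space met in the trial consists of admissible Σ-stopping functions. Lemma 9 and (4) give
$$\sum_{j=1}^n d_j^4\le(n-k-1)d^4 .$$
If d > 0 and there are b active indices, it follows that
$$\sum_{j\text{ active}}\phi(d_j)\le n(b-k-1)d^4+b\le(b-k)\,\phi(d).\tag{7}$$

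We claim that a space of dimension d containing $w^*$ is pruned to $w^*$ with probability at least 1/φ(d). This is clear for d = 0. For d > 0, at least b − k active indices lie outside S, and choosing any of them retains $w^*$. By induction and (7), the probability of success is at least
$$\sum_{j\text{ active},\ j\notin S}\frac{\phi(d_j)}{(b-k)\phi(d)}\cdot\frac1{\phi(d_j)}\ \ge\ \frac1{\phi(d)} .$$

Initially d ≤ n|R|. After $4n\,\phi(n|R|)$ independent trials, a given solution is missed with probability at most $e^{-2n}$. There are fewer than n solutions, so all are found with probability at least $1-2^{-n}$. ■

### G. Caveats

Zhang and Pfister note that coding-based schemes usually require the sensor to know the basis of sparsity. Here a bound on the bit length of the basis is enough.

**Corollary 2:** Under the hypotheses of Theorem 1, given β ≥ 1, one can generate a single Φ such that the conclusions over $\mathbb R$ hold for ΦΨ simultaneously for all invertible integer matrices Ψ with entries of magnitude at most $2^\beta$. Only the decoder needs Ψ. Bit lengths and running times are now polynomial in n and β.

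*Proof:* The family A(t)Ψ has the same form as A(t), after an invertible linear change of γ. In Lemma 4, extend the union bound over the at most $2^{(\beta+2)n^2}$ choices of Ψ. Then choose B and Q large enough for all of them. ■

Several limitations remain. We prove no tolerance to noise or to approximate sparsity. The exponent of the running time grows quickly with c, so the decoder is not practical. We have no efficient test of (G1) and (G2). Finally, the theorem does not reach gap one, so it does not give polynomial-time maximum-likelihood decoding of every syndrome.

## IV. Conclusion

For strictly sparse signals and exact measurements, a randomly generated matrix with $k+k^\varepsilon+O_\varepsilon(\log n)$ rows allows every signal to be list reconstructed in randomized polynomial time. Spare rows turn one syndrome into a recurrence on a lattice, and the stopping sets of that recurrence make its solution space searchable. The method leaves open whether a polylogarithmic or constant gap is possible in polynomial time.
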